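# Breaking the Quadratic Limit of Spectral Graph Convolution in Finite Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph convolution with an arbitrary frequency response needs the graph Fourier transform. Even when the graph is sparse and its eigendecomposition has been precomputed, this transform is a dense $n\times n$ matrix. Graph neural networks avoid it by restricting the response or by masking the convolution support. We show that the quadratic cost can be avoided without either restriction, in a model that charges for every bit operation.

Consider any undirected graph with $n$ nodes, $\tilde O(n)$ edges and polynomially bounded integer weights. After a preprocessing step of expected polynomial time, its Fourier transform and the inverse transform can be computed to inverse-polynomial accuracy with $\tilde O(n^{13/7})$ bit operations and bits of memory. The error is measured against an exact orthonormal eigenbasis, and nothing is assumed about gaps or multiplicities. The same bound therefore holds for every bounded frequency response, continuous or not. It improves to $\tilde O(n^{7/4})$ for responses with a polynomial Lipschitz constant. The bounds are asymptotic, and the computation is not purely local.

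## 1. Introduction

Spectral Graph Neural Networks (GNNs) define a convolution by expanding the signal in an eigenbasis of the graph and weighting each frequency separately (Bruna et al., 2014). This gives complete freedom in the frequency response. It also costs $n^2$ operations per signal and $n^2$ stored numbers, however sparse the graph is.

Scalable models give up part of this freedom. Chebnet (Defferrard et al., 2016) uses polynomial responses, and CayleyNet (Levie et al., 2019) uses rational ones. A response that alternates in sign along $n$ distinct eigenvalues needs degree $\Omega(n)$ in both cases. Balcilar et al. (2021) take another route with GNNML3. They allow one eigendecomposition as preprocessing, design the supports by arbitrary functions of the eigenvalues, and mask them so that each later pass is cheap. However, the mask changes the response. On a cycle, every support masked to one hop has the form $\alpha I+\gamma A$, whichever response was designed. Their setting thus raises a question: once preprocessing is allowed, can the *unmasked* convolution be applied at subquadratic cost?

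This amounts to asking for a fast Fourier transform on sparse graphs, an open issue listed by Shuman et al. (2013). Le Magoarou et al. (2018) approximate the transform by $O(n\log n)$ Givens rotations and observe a constant relative error. Li et al. (2019) combine polynomial filters with node sampling and obtain a transform of coarse spectral resolution. Roth (2026) reports that no subquadratic algorithm is known.

The closest worst-case results concern linear systems, that is, the single response $1/\lambda$. Over a field, Eberly et al. (2007) factor the inverse of a sparse matrix through block Krylov matrices, so that it can be applied with $\tilde O(n^{3/2})$ field operations. Over the reals, the known analyses need a word length proportional to the Krylov depth $t$ (Peng and Vempala, 2021). The factorization then holds about $n^2/t$ numbers of $t$ bits, and the saving disappears. Kelner (2026) solves a sparse, polynomially conditioned system with $\tilde O(n^2)$ bit operations and no preprocessing.

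The Fourier transform has two further difficulties. It must resolve all frequencies at once. Moreover, the eigenvalues of a sparse graph can be repeated or exponentially close, so its eigenvectors can be exponentially ill-conditioned.

In this paper we give, to our knowledge, the first subquadratic bound on the bit complexity of the Fourier transform of an arbitrary sparse undirected graph. For polynomially bounded integer weights, and after expected polynomial-time preprocessing, we obtain:

1. the transform and its inverse, for an exact orthonormal eigenbasis and to inverse-polynomial accuracy, with $\tilde O(n^{13/7})$ bit operations (Theorem 6);
2. the same bound for any bounded response, which may be supplied after preprocessing and can therefore be trained;
3. a subquadratic bound for up to $n^{3/2-\Omega(1)}$ edges;
4. the exponent $7/4$ when distinct eigenvalues are polynomially separated, when a small backward error is accepted, or when the response has a polynomial Lipschitz constant (Theorem 7).

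Section 2 fixes the notation and the cost model. Section 3 recalls the known results that we use. Section 4 studies how clustered a graph spectrum can be, and Section 5 presents the transform. All proofs are in Appendix A.

## 2. Spectral Convolution in Finite Precision

Consider an undirected graph with $n\ge2$ nodes, weighted adjacency matrix $A$ and degree matrix $D$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix.

**Definition 1.** A *basis matrix* is a matrix $L=\Delta^{-1/2}N\Delta^{-1/2}$. Here $N$ is a symmetric integer matrix with at most $m$ nonzero entries, where $m\ge n$, and $\Delta$ is a diagonal matrix of positive integers. All entries of $N$ and $\Delta$ are bounded by $n^{O(1)}$.

This covers $A$, the Laplacian $D-A$ and the normalized Laplacian $I-D^{-1/2}AD^{-1/2}$. Multiplying $\Delta$ by an integer only rescales the spectrum, so we assume $\|L\|\le1$.

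Write $L=U\,\mathrm{diag}(\boldsymbol\lambda)\,U^\top$ with $U$ orthogonal. The Fourier transform is $x\mapsto U^\top x$. A spectral layer maps node features $H\in\mathbb R^{n\times f}$ to

$$
\sigma\Big(\sum_{s=1}^{S}C^{(s)}HW^{(s)}\Big),\qquad C^{(s)}=\Phi_s(L)=U\,\mathrm{diag}(\Phi_s(\boldsymbol\lambda))\,U^\top, \tag{1}
$$

with trainable matrices $W^{(s)}\in\mathbb R^{f\times f'}$ and frequency responses $\Phi_s$.

Fix an accuracy $0<\varepsilon\le1/2$ and put $\ell=\lceil\log_2(n/\varepsilon)\rceil$. The notation $\tilde O$ hides factors polynomial in $\ell$.

**Definition 2.** A Boolean circuit of bounded fan-in *applies a matrix $X$ with error $\varepsilon$* if, for every $x$ with $\|x\|\le1$, it returns $y$ with $\|y-Xx\|\le\varepsilon$. Inputs and outputs are in fixed point, with $O(\ell)$ bits per coordinate.

The preprocessing step outputs such a circuit. Its size is the number of bit operations per signal. Up to a logarithmic factor, the size also bounds the memory, including all precomputed constants. We say that an object is *constructible* if a Las Vegas algorithm finds it in expected time polynomial in $n$ and the bit lengths involved, including $\ell$. The resulting circuits are deterministic and are correct on all inputs.

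## 3. Known Results

**Remark 1.** Integers of $K$ bits can be multiplied by circuits of size $K(\log K)^{O(1)}$ (Schönhage and Strassen, 1971). Hermite and Smith normal forms are computable in polynomial time (Kannan and Bachem, 1979).

**Remark 2.** An eigendecomposition of a symmetric matrix with backward error $2^{-t}$ is computable in time polynomial in $t$ and the input size, for instance by Jacobi's method (Golub and Van Loan, 2013). Suppose that distinct eigenvalues are known to be $2^{-\mathrm{poly}}$ apart. Then one can determine the multiplicities and approximate some exact orthonormal eigenbasis to polynomially many bits (Davis and Kahan, 1970).

**Remark 3.** Let $\Lambda\subset\mathbb Q^s$ be a full-rank lattice whose dual has no nonzero vector shorter than $\theta$. Then $\Lambda$ contains $s$ independent vectors of length at most $s/\theta$ (Banaszczyk, 1993). Hence the LLL algorithm finds, in polynomial time, a basis of vectors of length at most $2^{s/2}s/\theta$ (Proposition 1.12 in Lenstra et al., 1982).

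**Remark 4.** For a real symmetric matrix $X$, a unit vector $u$ and a Borel set $J\subset\mathbb R$,

$$\int_{\mathbb R}u^\top\mathbf 1_J(X+tuu^\top)\,u\,dt=|J|.$$

This is the spectral averaging formula (Simon and Wolff, 1986).

**Remark 5.** Let $a\prod_i(z-\lambda_i)\in\mathbb Z[z]$, and let $|\cdot|_p$ be any extension of the $p$-adic absolute value to the splitting field. Then $|a|_p\prod_i\max(1,|\lambda_i|_p)\le1$. This follows from Gauss's lemma (Section 1.6 in Bombieri and Gubler, 2006).

## 4. How Clustered Can a Graph Spectrum Be?

Separating two eigenvalues at distance $2^{-b}$ calls for $b$ bits of precision. We cannot afford this for the closest pair. The first theorem shows that few pairs are very close. Its proof is a discriminant argument in the manner of Mahler (1964), with multiplicities counted.

**Theorem 1.** *Let $L$ be a basis matrix and $b\ge1$. The number $P_b$ of ordered pairs $(i,j)$ with $0<|\lambda_i-\lambda_j|\le2^{-b}$ is $O(n^2\log n/b)$.*

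We will therefore resolve the spectrum only down to the scale $2^{-b}$, with $b$ a small power of $n$. The remaining pairs will be separated directly, at a cost of $\tilde O(P_b)$.

Equal eigenvalues are not counted in $P_b$, and a large eigenspace needs a basis that can be applied quickly. We select one by perturbing the diagonal. The next theorem is a weak form of the estimate of Minami (1996), for which we include a short proof.

**Theorem 2.** *Let $L$ be a basis matrix and $0<\delta\le1$. There is a constructible symmetric matrix $L'$ with at most $2m$ nonzero entries, all dyadic rationals of $O(\log(n/\delta))$ bits, such that $\|L'-L\|\le\delta$ and the $n$ eigenvalues of $L'$ are pairwise at least $\delta/(32n^3)$ apart.*

## 5. Spectral Convolution Beyond the Quadratic Limit

We first build a band-pass filter whose cost is polylogarithmic in the inverse of its bandwidth. We then use a small number of these filters to peel the spectrum of $L'$. Finally, we rotate the resulting basis into an eigenbasis of $L$.

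The filters rest on the lifting method of Dixon (1982), combined as in Kelner (2026) with a perturbation that makes the modular inverse trivial. If $B\equiv I\pmod2$, each binary digit of the 2-adic solution of $Bx=y$ costs one round of message passing with one-bit messages. Rational reconstruction would need at least of the order of $n$ rounds. To use fewer, we correct a multiple of $B^{-1}$ by a low-rank term so that it becomes an integer matrix with short entries.

**Theorem 3.** *Let $B\in\mathbb Z^{n\times n}$ be symmetric, with at most $m$ nonzero entries, $B\equiv I\pmod2$ and $\|B^{-1}\|\le1$. Let its absolute row sums be at most $\beta=2^h$, where $h$ is an integer and $\beta\ge\max(n,16)$. There are a constructible integer $q\ge1$, of $O(\sqrt{nh}+h)$ bits, and a constructible integer matrix $Z$ with*

$$\|Z/q-B^{-1}\|\le\beta^{-2}.$$

*Moreover, a constructible circuit of size $mh(\sqrt{nh}+h)(\log nh)^{O(1)}$ maps every $x\in\mathbb Z^n$ with $\|x\|_\infty\le\beta$ to $Zx$.*

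The proof describes the fractional part of $B^{-1}$ through the Smith form, as in Storjohann (2015). It also uses random generators of a finite group, in the spirit of Alon and Roichman (1994) and Ajtai (1996).

In Theorems 4 and 5, $b$ is a positive integer with $b=O(n+\ell)$. The matrix $L'$ is symmetric, with $\|L'\|\le2$ and $O(m)$ nonzero entries, all dyadic rationals of $O(b+\ell)$ bits. For a center $c$, a radius $\rho$ and an integer $p=O(\ell)$, consider the Butterworth response

$$
\phi(\lambda)=\Big(1+\Big(\frac{\lambda-c}{2\rho}\Big)^{2p}\Big)^{-1}. \tag{2}
$$

It takes values in $[0,1]$. It is at least $1-4^{-p}$ when $|\lambda-c|\le\rho$, and at most $4^{-p}$ when $|\lambda-c|\ge4\rho$. We apply it as a sum of resolvents, as contour-integral eigensolvers do (Polizzi, 2009).

**Theorem 4.** *For dyadic $c$ and $\rho$ with $|c|\le3$ and $2^{-b}\le\rho\le5$, a constructible circuit of size $\tilde O(m\sqrt n\,b^{3/2})$ applies $\phi(L')$ with error $\varepsilon$.*

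A signal spanned by $\mu$ eigenvectors is determined by its values on $\mu$ suitable nodes. This is the principle behind the filter banks of Li et al. (2019). Its Fourier coefficients then cost only $O(\mu^2)$ operations. The difficulty is that the transition zone of a filter may contain a dense cluster, and clusters may be nested over many scales.

We overcome this by choosing the order of the filters. At each step, we filter around the $\mu$ remaining eigenvalues of smallest diameter and subtract the output from the signal. All denser clusters have already been removed at that point. So the output lies, up to a negligible error, in the span of fewer than $10\mu$ eigenvectors. About $n/\mu$ filters thus suffice for every spectrum.

**Theorem 5.** *Suppose that the $n$ eigenvalues of $L'$ are pairwise at least $2^{-b}$ apart. Then $L'$ has an orthonormal eigenbasis $U'$ such that $U'^\top$ and $U'$ are applied with error $\varepsilon$ by constructible circuits of size $\tilde O(n^{5/4}m^{1/2}b^{3/4})$.*

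The basis $U'$ can still be far from every eigenbasis of $L$, because the perturbation mixes eigenvectors whose eigenvalues are closer than its own size. Inside each such cluster, we use one Householder reflection for each eigenvector outside the largest eigenspace. The remaining basis vectors then lie in the largest eigenspace automatically. Theorem 1 bounds the total cost of these reflections, which gives the main result.

**Theorem 6.** *Every basis matrix $L$ has an exact orthonormal eigenbasis $U$ such that $U^\top$ and $U$ are applied with error $\varepsilon$ by constructible circuits of size*

$$\tilde O\big(n^{11/7}m^{2/7}\big).$$

*For $m=\tilde O(n)$, this is $\tilde O(n^{13/7})$. The basis $U$ is chosen by the preprocessing step.*

Algorithms 1 and 2 summarize the construction.

> **Algorithm 1: Preprocessing step**
>
> **Input:** basis matrix $L$, accuracy $\varepsilon$.
>
> 1. Set $b=\lceil n^{3/7}m^{-2/7}\rceil$ and $\mu=\tilde\Theta(m^{1/2}n^{1/4}b^{3/4})$.
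> 2. Perturb $L$ by $2^{-b-O(\ell)}$ into a matrix $L'$ with simple spectrum.
> 3. While at least $\mu$ eigenvalues of $L'$ remain, build a filter $\phi_j$ around the $\mu$ of smallest diameter, and remove them. End with $\phi_g=1$.
> 4. For each $j$, build a matrix $E_j$ that maps $O(\mu)$ node values to $O(\mu)$ Fourier coefficients.
> 5. Build the product $O$ of the reflections of all clusters of $L$.

> **Algorithm 2: Forward calculation**
>
> **Input:** signal $x$. **Output:** $U^\top x$, up to error $\varepsilon$.
>
> 1. Set $\hat x\leftarrow0$.
> 2. For $j=1,\dots,g$: set $y\leftarrow\phi_j(L')x$, then $x\leftarrow x-y$ and $\hat x\leftarrow\hat x+E_jy$.
> 3. Return $O^\top\hat x$.

To evaluate Eq. (1), one transforms the $f$ input channels, mixes them frequency by frequency, and transforms the $f'$ output channels back. Suppose that $S$, $f$, $f'$ and all features, weights and response values are bounded by $n^{O(1)}$. Then the argument of $\sigma$ is obtained to accuracy $\varepsilon$ with

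$$\tilde O\big((f+f')\,n^{11/7}m^{2/7}+nSff'\big)$$

bit operations. The values $\Phi_s(\lambda_i)$ are inputs of this computation, so training them needs no new preprocessing. Since $\Phi_s(L)$ does not depend on the choice of $U$, the result is permutation equivariant up to the error.

The cost is lower when the finest scales of the spectrum do not have to be resolved.

**Theorem 7.** *Let $L$ be a basis matrix. Constructible circuits of size $\tilde O(n^{5/4}m^{1/2})$, which is $\tilde O(n^{7/4})$ for $m=\tilde O(n)$, apply each of the following with error $\varepsilon$:*

1. *an exact orthonormal eigenbasis of $L$ and its transpose, provided that distinct eigenvalues are at least $n^{-O(1)}$ apart, with arbitrary multiplicities;*
2. *an orthogonal matrix $U'$ and its transpose, where $\|L-U'\mathrm{diag}(\boldsymbol\lambda')U'^\top\|\le\varepsilon$ for some $\boldsymbol\lambda'$;*
3. *the support $\Phi(L)$, for any $\Phi:\mathbb R\to[-1,1]$ with Lipschitz constant $n^{O(1)}$, given the values of $\Phi$ at $n$ points fixed by the preprocessing.*

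## 6. Conclusion

On sparse undirected graphs with polynomially bounded integer weights, preprocessing makes arbitrary spectral convolutions subquadratic in time and memory. This holds when every bit is counted, and for every spectrum.

The result has limits. The preprocessing is polynomial, but it includes a high-precision eigendecomposition and lattice reductions. The forward calculation has non-local steps and large hidden factors, and we have not implemented it. We also prove no lower bound. Two questions remain open: whether the exponents $13/7$ and $7/4$ can be lowered, and whether a numerically stable linear circuit can be subquadratic on every sparse graph.

## A. Proofs of Theorems

### A.1. Theorem 1

*Proof.* Let $a=\det\Delta\le n^{O(n)}$. Then $a\prod_i(z-\lambda_i)=\det(z\Delta-N)$ has integer coefficients. Put

$$\Pi=\prod_{(i,j):\ \lambda_i\ne\lambda_j}(\lambda_i-\lambda_j)\ne0.$$

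Every automorphism of the splitting field permutes the roots and preserves their multiplicities, so $\Pi$ is rational.

For every prime $p$, we have $|\lambda_i-\lambda_j|_p\le\max(1,|\lambda_i|_p)\max(1,|\lambda_j|_p)$. Each index occurs in fewer than $2n$ factors of $\Pi$, so Remark 5 gives $|a^{2n}\Pi|_p\le1$. Hence $a^{2n}\Pi$ is a nonzero integer.

Every factor of $\Pi$ has absolute value at most 2. Therefore $1\le a^{2n}\,2^{n^2}\,2^{-bP_b}$, and the bound follows by taking logarithms. ∎

In particular, distinct eigenvalues of $L$ are at least $2^{-O(n^2\log n)}$ apart. So Remark 2 applies to $L$.

### A.2. Theorem 2

*Proof.* Let $X=L+\mathrm{diag}(d)$, where the $d_v$ are independent and uniform on $[0,\delta/2]$. Put $\gamma=\delta/(8n^3)$. For each node $v$, delete row and column $v$ from $X$, and let $J_v$ be the closed $\gamma$-neighborhood of the spectrum of this submatrix. The set $J_v$ has measure at most $2n\gamma$ and does not depend on $d_v$. By Remark 4, the quantity $\omega_v=\mathbf 1_{J_v}(X)_{vv}$ has expectation at most $4n\gamma/\delta$.

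Suppose that two consecutive eigenvalues of $X$, counted with multiplicity, are within $\gamma$ of each other. By Cauchy interlacing, they belong to every $J_v$. A unit eigenvector for one of them has a coordinate $v$ whose square is at least $1/n$, and then $\omega_v\ge1/n$. By Markov's inequality and a union bound, this has probability at most $4n^3\gamma/\delta=1/2$.

Obtain $L'$ by rounding the nonzero entries of $X$ symmetrically, so that $\|L'-X\|\le\gamma/4$. Only $O(\log(n/\delta))$ bits of each $d_v$ are needed, and $\|L'-L\|\le\delta$. With probability at least $1/2$, all gaps of $L'$ are at least $\gamma/2$. In that case, Remark 2 lets us certify that they are at least $\gamma/4=\delta/(32n^3)$. We repeat until this test succeeds. ∎

### A.3. Theorem 3

*Proof.* Let $\mathbb T=\mathbb R/\mathbb Z$ and $\mathrm e(\theta)=\exp(2\pi i\theta)$. We write $|\theta|_{\mathbb T}$ for the distance from $\theta$ to the nearest integer. For a vector, we take the maximum over its coordinates. Set

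$$r=\lceil\sqrt{nh}\rceil,\qquad s=2r+8,\qquad k=r+4,\qquad Q=2^k.$$

**Step 1: the group of fractional parts.** The group $\Gamma=B^{-1}\mathbb Z^n/\mathbb Z^n\subset\mathbb T^n$ has order $|\det B|\le2^{nh}$. This order is odd because $B\equiv I\pmod 2$. If $x$ represents a nonzero $\chi\in\Gamma$, then $Bx$ is a nonzero integer vector, so $\|x\|_\infty\ge1/\beta$. Thus

$$|\chi|_{\mathbb T}\ge1/\beta\qquad\text{for all }\chi\in\Gamma\setminus\{0\}. \tag{3}$$

Write $\Gamma\cong\bigoplus_i\mathbb Z/d_i$ with $d_{i+1}\mid d_i$, padding the list with ones. Let $d=d_{r+1}$. Since $d^{r+1}\le2^{nh}$, we have $d\le2^r$. The subgroup $\Gamma_1=d\Gamma$ is generated by $r$ elements. It therefore has at most $o^r$ elements of any given order $o$.

**Step 2: sparse rows that detect every element.** Cut $\mathbb T$ into $\beta$ half-open arcs of length $1/\beta$, one of them centered at 0. The *weight* of $\chi$ is the number of its coordinates outside the central arc. By (3), the arcs containing its coordinates determine an element of $\Gamma$. So nonzero elements have weight at least 1, and at most $(n\beta)^{2w}\le\beta^{4w}$ elements have weight below $2w$.

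For each power of two $w\le n$, draw a list $\mathcal R_w$ of $160wh$ independent random row vectors. Each row is a sum of $\lceil n/w\rceil$ independent terms $a\,e_v^\top$. Here $e_v$ is a uniformly chosen coordinate vector, and $a$ is uniform in $\{0,\dots,4\beta-1\}$.

Let $\chi$ have weight in $[w,2w)$. If $\chi_v$ is outside the central arc, a geometric sum gives

$$|\mathbb E_a\,\mathrm e(a\chi_v)|\le\frac1{8\beta|\chi_v|_{\mathbb T}}\le\frac14.$$

A random row $u$ of this level therefore satisfies

$$|\mathbb E\,\mathrm e(u\chi)|\le\Big(1-\frac{3w}{4n}\Big)^{n/w}<\frac12.$$

By Hoeffding's inequality, the average of $\cos(2\pi u\chi)$ over $\mathcal R_w$ exceeds $3/4$ with probability at most $\exp(-5wh)\le\beta^{-5w}$. A union bound over $\chi$ and $w$ gives failure probability at most $\sum_w\beta^{-w}\le1/8$. We now assume that, for every nonzero $\chi\in\Gamma$, some list has average at most $3/4$.

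**Step 3: compression to $s$ rows.** Define $F\in\mathbb Z^{s\times n}$ by drawing its rows independently. Each row is the sum, over all levels $w$, of $6k$ independent terms $\xi u$. Here $u$ is uniform in $\mathcal R_w$, and $\xi$ equals $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The matrix $F$ is a product of two integer matrices with $O(nh\log n)$ nonzero entries each: one stacks the lists, and the other forms these sums. Also $\|F\|\le2^{O(r+h)}$.

The expectation $\mathbb E\,\mathrm e(\xi u\chi)$ is the average of $(1+\cos(2\pi u\chi))/2$ over $\mathcal R_w$. It lies in $[0,1]$, and for nonzero $\chi$ it is at most $7/8$ at some level. Since $(7/8)^6<1/2$, each row $F_a$ satisfies

$$0\le\mathbb E\,\mathrm e(F_a\chi)\le1/Q\qquad\text{for all }\chi\in\Gamma\setminus\{0\}.$$

Fix a nonzero $\chi\in\Gamma_1$ of order $o$. Put $\theta=F_a\chi$ and $J=\min(o,Q)$. The elements $j\chi$ with $0<|j|<J$ are nonzero, so

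$$\mathbb E\,\Big|\frac1J\sum_{j=0}^{J-1}\mathrm e(j\theta)\Big|^2\le\frac1J+\frac1Q.$$

Consider the event $|\theta|_{\mathbb T}<1/(8Q)$.

- If $o\le Q$, the event forces $\theta=0$. Its probability is then at most $1/o+1/Q\le o^{-1/2}$, since $Q\ge16$.
- If $o>Q$, the event makes every term of the sum have real part at least $1/\sqrt2$. Its probability is then at most $4/Q$.

The probability that, for some nonzero $\chi\in\Gamma_1$, the event occurs in all $s$ rows is at most

$$\sum_{o\ge2}o^{\,r-s/2}+2^{nh}(4/Q)^s\le\sum_{o\ge2}o^{-4}+2^{-2s}<\frac18.$$

So, with probability at least $3/4$ overall,

$$|F\chi|_{\mathbb T}\ge\frac1{8Q}\qquad\text{for all }\chi\in\Gamma_1\setminus\{0\}. \tag{4}$$

**Step 4: the integer matrix.** Let $T=dB^{-1}$. The map $x\mapsto Tx\bmod\mathbb Z^n$ sends $\mathbb Z^n$ onto $\Gamma_1$. Consider the mutually dual lattices

$$\Lambda^*=\mathbb Z^s+FT\mathbb Z^n,\qquad\Lambda=\{y\in\mathbb Z^s:\ TF^\top y\in\mathbb Z^n\}.$$

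By (4), every nonzero vector of $\Lambda^*$ has length at least $1/(8Q)$. Remark 3 gives a matrix $R$ whose columns form a basis of $\Lambda$, with $\|R\|\le2^{O(r)}$. The matrix $Y=TF^\top R$ has integer entries, and $\|Y\|\le2^{O(r+h)}$.

By (4) again, $F$ maps $\Gamma_1$ isomorphically onto $\Lambda^*/\mathbb Z^s$. The columns of $R^{-\top}$ form a basis of $\Lambda^*$. We can therefore define a homomorphism $\psi:\mathbb Z^s\to\Gamma_1$ by $F\psi(y)=R^{-\top}y\bmod\mathbb Z^s$. Since $R^{-\top}Y^\top=FT$,

$$\psi(Y^\top x)=Tx\bmod\mathbb Z^n\qquad\text{for all }x\in\mathbb Z^n. \tag{5}$$

Because $T$ is symmetric, the formula $\langle Tx,Tx'\rangle=x^\top Tx'\bmod1$ gives a well-defined bilinear map $\Gamma_1\times\Gamma_1\to\mathbb T$. Its values have odd denominators.

Choose a positive integer $q_0\le2^{O(r+h)}$ with $q_0\ge s\|Y\|^2\beta^2$. Let $\Theta$ be the $s\times s$ matrix whose entry $\Theta_{ij}\in[0,1)$ represents $q_0\langle\psi(e_i),\psi(e_j)\rangle$. Bilinearity and (5) give

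$$x^\top Y\Theta Y^\top x'\equiv q_0\,x^\top Tx'\pmod1\qquad\text{for all }x,x'\in\mathbb Z^n.$$

Hence $Z=q_0T-Y\Theta Y^\top$ is an integer matrix. With $q=q_0d$, the bound $\|\Theta\|\le s$ yields

$$\|Z/q-B^{-1}\|\le s\|Y\|^2/q_0\le\beta^{-2}.$$

**Step 5: the circuit.** We have $\|Z\|\le2q$. So for some $K=O(r+h)$, all entries of $Zx$ have absolute value below $2^{K-1}$, and it suffices to compute $Zx$ modulo $2^K$. In the identity

$$Zx=B^{-1}\Big(qx-F^\top\big(d^2R\Theta R^\top\big)FB^{-1}x\Big),$$

all denominators are odd. It therefore holds modulo $2^K$. We store $d^2R\Theta R^\top$ modulo $2^K$. The products with this matrix, with $F$ and with $F^\top$ take $O(nh\log n)$ operations on $K$-bit integers.

It remains to compute $B^{-1}y$ modulo $2^K$, twice. Write $y\equiv\sum_{i<K}2^iy_i$ with $y_i\in\{0,1\}^n$. Starting from $a_0=0$, set

$$x_i=(a_i+y_i)\bmod2,\qquad a_{i+1}=(a_i+y_i-Bx_i)/2.$$

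The division is exact because $B\equiv I\pmod2$. By induction, $\|a_i\|_\infty\le\beta+1$ and $\sum_{j<i}2^j(y_j-Bx_j)=2^ia_i$. Thus $\sum_{i<K}2^ix_i$ is the required solution. Each step uses $O(mh)$ gates. As $m\ge n$, the whole circuit has size $Kmh(\log nh)^{O(1)}$.

Finally, $d$, $\Lambda$, $R$, $\psi$ and $\Theta$ are computable in polynomial time by Remarks 1 and 3. Property (4) was used only to ensure that $F$ is injective on $\Gamma_1$ and that $R$ is short. Both conditions can be checked, the first by comparing $|\det R|$ with $|\Gamma_1|$. We redraw $F$ until they hold. ∎

### A.4. Theorem 4

*Proof.* Let $\zeta$ range over the $2p$ solutions of $\zeta^{2p}=-1$. Partial fractions give $(1+y^{2p})^{-1}=\frac1{2p}\sum_\zeta\frac{\zeta}{\zeta-y}$. Therefore

$$\phi(L')=\frac\rho p\sum_\zeta\zeta\,(z_\zeta I-L')^{-1},\qquad z_\zeta=c+2\rho\zeta.$$

The absolute values of the coefficients sum to $2\rho\le10$. It is thus enough to apply each resolvent with error $\varepsilon/20$.

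Write $z_\zeta=\alpha+i\gamma$ and $X=\alpha I-L'$. Then $|\gamma|\ge2\rho\sin(\pi/2p)\ge2\rho/p$. For real $x$, the vector $u+iv=(z_\zeta I-L')^{-1}x$ is determined by

$$\Sigma\begin{pmatrix}u\\v\end{pmatrix}=\begin{pmatrix}x\\0\end{pmatrix},\qquad\Sigma=\begin{pmatrix}X&-\gamma I\\-\gamma I&-X\end{pmatrix}.$$

The matrix $\Sigma$ is real and symmetric, with $O(m)$ nonzero entries and norm $O(1)$. Its square is block diagonal, with both blocks equal to $X^2+\gamma^2I$. So $\|\Sigma^{-1}\|\le\kappa:=p2^b$.

Round $2^t\Sigma$ to a symmetric integer matrix $B$ with odd diagonal entries and even off-diagonal entries. We change each entry by at most 2 and keep the off-diagonal zeros. Then $\|2^{-t}B-\Sigma\|\le4n2^{-t}$. Once $2^t\ge8n\kappa$, it follows that

$$\|B^{-1}\|\le2\kappa2^{-t}\le1,\qquad\|2^tB^{-1}-\Sigma^{-1}\|\le8n\kappa^22^{-t}.$$

Apply Theorem 3 in dimension $2n$, with $t\le h\le t+O(\log n)$. It gives

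$$\|2^tZ/q-\Sigma^{-1}\|\le(8n\kappa^2+1)2^{-t}.$$

For a suitable $t=O(b+\ell)$, this is at most $\varepsilon/40$ and the input $2^tx$ is an integer vector. The final scaling by $1/q$ costs $2n$ multiplications of numbers with $O(\sqrt{nh}+h)$ bits.

Since $h=O(b+\ell)$ and $b=O(n+\ell)$, each of the $2p=O(\ell)$ resolvents costs $\tilde O(m\sqrt n\,b^{3/2})$. ∎

### A.5. Theorem 5

*Proof.* Let $\lambda'_1<\dots<\lambda'_n$ be the eigenvalues of $L'$. Put $\mathcal C=m\sqrt n\,b^{3/2}$ and $\mu=\lceil\sqrt{\mathcal C}\rceil\ge2$. Let $\eta=4^{-p}$, where $p=O(\ell)$ is chosen so that $\eta$ is $\varepsilon$ divided by a sufficiently large power of $n$.

**Step 1: the bands.** Compute dyadic numbers $\tilde\lambda_i$ within $2^{-b}/100$ of $\lambda'_i$. Initially, all indices are *active*. While at least $\mu$ indices are active, perform the following step, numbered $j=1,2,\dots$

- Choose a set $J_j$ of $\mu$ active indices that minimizes the diameter of $\{\tilde\lambda_i:i\in J_j\}$. Let $\rho_j$ be this diameter and $c_j$ the midpoint of this set.
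- Let $I_j$ be the set of active indices with $|\tilde\lambda_i-c_j|<5\rho_j$.
- Let $\phi_j$ be the response (2) with center $c_j$ and radius $\rho_j$.
- Deactivate the indices in $J_j$.

In a last step, numbered $g\le n/\mu+1\le n$, let $\phi_g=1$ and let $I_g$ be the set of indices that are still active.

For $j<g$, we have $2^{-b-1}\le\rho_j\le5$ and $|c_j|\le3$. So Theorem 4 applies, with $b+1$ in place of $b$.

By minimality of $\rho_j$, a half-open interval of length $\rho_j$ contains $\tilde\lambda_i$ for fewer than $\mu$ indices $i$ active at step $j$. Hence $|I_j|<10\mu$. Together with $|I_g|\le\min(\mu,n)$, this gives

$$\sum_j|I_j|^2=O(n\mu). \tag{6}$$

Define $\Psi_j=\phi_j\prod_{j'<j}(1-\phi_{j'})$. These functions take values in $[0,1]$, and their sum telescopes to 1. We claim that

$$\Psi_j(\lambda'_i)\le\eta\qquad\text{whenever }i\notin I_j. \tag{7}$$

If $i$ was deactivated at a step $j'<j$, then $|\lambda'_i-c_{j'}|\le\rho_{j'}$, so $1-\phi_{j'}(\lambda'_i)\le\eta$. Otherwise $i$ is active at step $j$, which implies $j<g$. In this case $|\lambda'_i-c_j|\ge4\rho_j$, so $\phi_j(\lambda'_i)\le\eta$. This proves (7).

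**Step 2: the sampled nodes.** Let $U_j$ consist of the columns of $U'$ indexed by $I_j$. Let $\tilde U_j$ be a dyadic approximation with $O(\ell)$ bits per entry and $\|\tilde U_j-U_j\|\le\eta$. We select rows as in Knuth (1985).

Start from any set $\mathcal S_j$ of $|I_j|$ rows that form a nonsingular submatrix of $\tilde U_j$. Exchange one row for another as long as this more than doubles the absolute determinant. That determinant stays between $2^{-O(n\ell)}$ and $2^n$, so there are polynomially many exchanges.

Let $X_j$ be the inverse of the final submatrix. By Cramer's rule, the entries of $\tilde U_jX_j$ have absolute value at most 2. The least singular value of $\tilde U_j$ is at least $1/2$, so $\|X_j\|\le4n$.

Let $E_j$ be the $n\times n$ matrix that reads the coordinates $\mathcal S_j$, applies $X_j$, and writes the result to the coordinates $I_j$. If $I_j$ is empty, let $E_j=0$. Then

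$$\|(E_j-U'^\top)U_j\|\le4n\eta,\qquad\|E_j-U'^\top\|\le4n+1.$$

Split $\Psi_j(L')$ into its part on the range of $U_j$, which has norm at most 1, and the remaining part, which has norm at most $\eta$ by (7). This gives $\|(E_j-U'^\top)\Psi_j(L')\|\le9n\eta$. Summing over $j$, we get

$$\Big\|\sum_jE_j\Psi_j(L')-U'^\top\Big\|\le9n^2\eta. \tag{8}$$

**Step 3: the circuits.** For the forward transform, set $x_0=x$ and compute

$$y_j=\phi_j(L')x_{j-1},\qquad x_j=x_{j-1}-y_j.$$

Then $y_j=\Psi_j(L')x$, and we output $\sum_jE_jy_j$.

For the inverse transform of $\hat x$, set $w_g=0$ and compute

$$w_{j-1}=w_j+\phi_j(L')\big(E_j^\top\hat x-w_j\big).$$

Then $w_0=\sum_j\Psi_j(L')E_j^\top\hat x$, which approximates $U'\hat x$ by the transpose of (8).

All vectors in these recurrences have norm $O(n^2)$. After scaling, Theorem 4 performs each filtering step with error at most $\eta$. Each product with $E_j$ or $E_j^\top$ has error at most $\eta$ when we use $O(\ell)$-bit numbers. Both $\phi_j(L')$ and $I-\phi_j(L')$ have norm at most 1, so the errors accumulate additively along the recurrences. The total error is $O(n^3\eta)\le\varepsilon$.

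The filters cost $\tilde O(\mathcal C\,n/\mu)$. By (6), the matrices $E_j$ cost $\tilde O(n\mu)$. The total is $\tilde O(n\sqrt{\mathcal C})=\tilde O(n^{5/4}m^{1/2}b^{3/4})$. ∎

### A.6. Theorem 6

*Proof.* We show that, for every positive integer $b=O(n)$, the conclusion holds with circuits of size

$$\tilde O\big(n^{5/4}m^{1/2}b^{3/4}+P_b\big). \tag{9}$$

**Step 1: clusters.** Sort the eigenvalues of $L$, and cut the list at every gap larger than $\tau=2^{-b}/n$. This partitions the indices into clusters, each of width at most $2^{-b}$.

In each cluster $C$, fix an eigenvalue of largest multiplicity and call it *dominant*. Let $r_C$ be $|C|$ minus that multiplicity. For every $i\in C$, at least $r_C$ indices $j\in C$ satisfy $\lambda_j\ne\lambda_i$. Therefore

$$\sum_C|C|\,r_C\le P_b. \tag{10}$$

**Step 2: a fast basis adapted to the clusters.** Let $\eta=\varepsilon/(16n)$, and apply Theorem 2 with $\delta=\tau\eta$. The gaps of the resulting matrix $L'$ are at least $2^{-b-O(\ell)}$. By Theorem 5, its sorted eigenbasis $U'$ and the transpose are applied with error $\varepsilon/4$, within the first term of (9).

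Let $\Pi_C$ be the spectral projector of $L$ for the cluster $C$, and let $i\in C$. By Weyl's inequality, $|\lambda'_i-\lambda_i|\le\delta$. So $\lambda'_i$ is at distance at least $\tau/2$ from every eigenvalue of $L$ outside $C$. The $i$-th column $u'_i$ of $U'$ satisfies $\|(L-\lambda'_iI)u'_i\|\le\delta$. It follows that

$$\|(I-\Pi_C)u'_i\|\le2\eta.$$

Let $U'_C$ consist of the columns indexed by $C$. Then $\|\Pi_CU'_C-U'_C\|\le2\sqrt n\,\eta<1$, and the singular values of $\Pi_CU'_C$ are within $2\sqrt n\,\eta$ of 1.

Let $V_C$ be the orthonormal polar factor of $\Pi_CU'_C$. Its columns form an orthonormal basis of the range of $\Pi_C$, and $\|V_C-U'_C\|\le4\sqrt n\,\eta$. The matrix $V$ formed by all the blocks $V_C$ is orthogonal, and

$$\|V-U'\|\le4n\eta=\varepsilon/4. \tag{11}$$

**Step 3: reflections inside each cluster.** Let the $r_C$ columns of $T_C$ be orthonormal eigenvectors of $L$ for the non-dominant eigenvalues in $C$. The $|C|\times r_C$ matrix $V_C^\top T_C$ has orthonormal columns.

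Householder reduction gives an orthogonal $|C|\times|C|$ matrix $O_C$, a product of $r_C$ reflections, whose first $r_C$ columns are those of $V_C^\top T_C$ up to sign. The first $r_C$ columns of $V_CO_C$ are then those of $T_C$ up to sign. Its other columns lie in the range of $\Pi_C$ and are orthogonal to $T_C$. They are therefore eigenvectors for the dominant eigenvalue.

Let $O$ be the block diagonal matrix with blocks $O_C$. Then $U=VO$ is an exact orthonormal eigenbasis of $L$. By (11), $\|U-U'O\|\le\varepsilon/4$.

A reflection in the cluster $C$ takes $O(|C|)$ arithmetic operations. There are at most $n$ reflections, each of norm 1, so $O(\ell)$-bit arithmetic applies $O$ and $O^\top$ with error $\varepsilon/4$. By (10), this costs $\tilde O(P_b)$. Composing with the circuits for $U'$ and $U'^\top$ proves (9).

**Step 4: constructibility.** By Remark 2 and the separation bound in Appendix A.1, we can find the multiplicities and approximate $\Pi_C$, $T_C$ and $U'$ to polynomially many bits.

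The clusters may be formed from approximate eigenvalues. Indeed, the proof only needs every gap that is cut to exceed $\tau$, and every other gap to be at most $2^{-b}/(n-1)$. The polar factors are well conditioned, because the singular values involved are close to 1.

At step $j$ of the Householder reduction, let $y$ be the current unit column. We reflect along $y\pm e_j$, with a sign for which the norm of this vector is certified to be at least 1. Such a sign exists, since one of the two norms is at least $\sqrt2$. The reflection is then an $O(1)$-Lipschitz function of $y$. Errors grow by at most a constant factor per step, so $O(n+\ell)$ bits suffice in this part of the preprocessing.

**Step 5: the choice of $b$.** If $m\le n^{3/2}$, take $b=\lceil n^{3/7}m^{-2/7}\rceil$. By Theorem 1, both terms of (9) are $\tilde O(n^{11/7}m^{2/7})$. If $m>n^{3/2}$, the claimed bound exceeds $n^2$, and a dense product with a rounded eigenbasis meets it. ∎

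### A.7. Theorem 7

*Proof.* For the first statement, choose $b=O(\log n)$ so that $P_b=0$, and use (9).

For the second statement, apply Theorem 2 with $\delta=\varepsilon$, and then Theorem 5 with $b=O(\ell)$.

For the third statement, let $\kappa=n^{O(1)}$, with $\kappa\ge1$, bound the Lipschitz constant of $\Phi$. Let $u_i$ and $u'_j$ run over orthonormal eigenbases of $L$ and $L'$. Then

$$u_i^\top\big(\Phi(L)-\Phi(L')\big)u'_j=\big(\Phi(\lambda_i)-\Phi(\lambda'_j)\big)\,u_i^\top u'_j,\qquad u_i^\top(L-L')u'_j=(\lambda_i-\lambda'_j)\,u_i^\top u'_j.$$

Comparing these entries gives

$$\|\Phi(L)-\Phi(L')\|_F\le\kappa\|L-L'\|_F\le\kappa\sqrt n\,\|L-L'\|.$$

It now suffices to use the second statement with accuracy $\varepsilon/(10\kappa\sqrt n)$, and to apply $U'^\top$, $\mathrm{diag}(\Phi(\boldsymbol\lambda'))$ and $U'$ in turn. ∎
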